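# A Direct Proof of the Dense–Sparse Separation in Einsum

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of evaluating an einsum expression depends on how its tensors are stored. Staudt et al. showed that the gap between multidimensional arrays and coordinate lists can be exponential. Their example is a network of identity matrices on the edges of the $n\times n$ grid, $n\ge 2$, contracted one axis at a time. For every contraction order, coordinate lists need $4n^2-4n-1$ arithmetic operations, whereas arrays, whose entries are all computed, need at least $2^n$. Their lower bound relies on a theorem about treewidth. Here, we give a short proof of both bounds that uses only the definition of a contraction. The lower bound adapts an idea of George and Liu from sparse Gaussian elimination. For $n\ge3$, consider the first step that gathers all matrices of a row or column in one tensor. Each of the $n$ lines that cross this row or column contributes an axis to the step.

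## 1 Introduction

An einsum expression is evaluated by repeatedly multiplying tensors and summing over their axes. The intermediate tensors can be much sparser than the inputs. Staudt et al. [9, Proposition 1] made this precise on a family of model counting instances, the grid formulas $\mathrm{GRID}_n$, for which coordinate lists need exponentially fewer floating-point operations (flops) than multidimensional arrays.

The difficult half of this separation is the lower bound for arrays, because it has to hold for every contraction order. Staudt et al. derive it from a result of Markov and Shi [5, Proposition 4.2], which equates the contraction complexity of a graph with the treewidth of its line graph. This route has three parts. Contractions are translated into vertex eliminations, elimination orders are related to tree decompositions, and the treewidth of the grid is bounded from below. The last part is usually done with brambles [8, 2]. Here, we replace all three parts by one observation: a tensor that touches a connected piece of the grid, but does not contain all of it, has an axis in that piece. Applied to rows and columns, the observation gives the lower bound for arrays. Applied to the whole grid, it shows that coordinate lists need only one addition.

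The closest earlier argument comes from Gaussian elimination on meshes [3]. George and Liu [4, Chapter 8] stop an elimination when all *vertices* of some row or column are gone, and then find many neighbors of the current vertex by characterizing the elimination graph through paths of eliminated vertices [7]. The idea of stopping at the first completed line is theirs. We stop instead when all *edges* of a line lie in one tensor. With this choice, no elimination graph or path characterization is needed, the selected step necessarily performs multiplications, and the same proof covers pairwise contractions. Examining how a set of edges splits rows and columns is also familiar from the grid tangle of Robertson and Seymour [6]. For coordinate lists, we keep the invariant of Staudt et al. and phrase it in terms of copy tensors, a standard tool in tensor-based model counting [1]. None of these results is used in the proofs below.

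## 2 Grid formulas and their contraction

In this section, we recall the instances and the cost model of [9].

### 2.1 Grid formulas

Let $n\ge 2$. The grid $G$ has the Boolean variables $x_{i,j}$, $1\le i,j\le n$, as its vertices, and an edge between any two horizontal or vertical neighbors. A *line* is a row or a column of $G$, viewed as a path with $n-1$ edges.

For every edge $uv$, the formula $\mathrm{GRID}_n$ has the clauses $\neg u\vee v$ and $u\vee\neg v$. As in [9], these two clauses are merged before any flops are counted. The tensor hypernetwork of $\mathrm{GRID}_n$ thus consists of $2n(n-1)$ input tensors, one $2\times2$ identity matrix with axes $u,v$ for each edge $uv$. The model count is the product of these tensors, summed over all variables.

### 2.2 Contractions and flops

A *contraction order* is an ordering of the variables, with one step for each variable. The *operands* of the step for $x$ are all remaining tensors that have the axis $x$. They are multiplied, one after the other, into their *full combination*, whose axes are the union of their axes. The full combination is summed over $x$, and this *result* replaces the operands.

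Flops are multiplications and additions of tensor entries. With multidimensional arrays, multiplying two tensors costs one flop for every entry of the product. With coordinate lists, only nonzero entries are stored. Multiplying two tensors then costs one flop for every nonzero entry of the product, and summing over $x$ costs one flop for every pair of stored entries whose coordinates differ only in $x$.

## 3 Exponential separation

In this section, we fix an arbitrary contraction order, locate the axes of its tensors, and then count the flops for both formats.

### 3.1 Locating axes

We say that an input matrix *owns* its edge, and that the result of a step owns all edges of its operands. At any time, every edge is owned by exactly one remaining tensor. By induction on the steps, the axes of a remaining tensor are those endpoints of its edges that have not been summed yet. In particular, every tensor that owns an edge at $x$ is an operand of the step for $x$. Hence:

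$$\text{Once } x \text{ has been summed, a single tensor owns all edges at } x. \tag{$*$}$$

**Lemma 1.** *Let $H$ be a connected subgraph of $G$. If a tensor $T$ owns an edge of $G$ at some vertex of $H$, but does not own all edges of $H$, then some vertex of $H$ is an axis of $T$.*

*Proof.* From the given vertex, walk in $H$ toward an edge that $T$ does not own, and stop just before the first such edge. At the vertex where the walk stops, $T$ owns one edge and does not own another. By $(*)$, this vertex has not been summed, so it is an axis of $T$. $\square$

For $H=G$, the lemma shows that a tensor without axes owns every edge, and so can arise only after all variables have been summed. Therefore, the last step is the only one whose result is a scalar, and this scalar is the only remaining tensor.

### 3.2 Counting flops

A *copy tensor* has at least one axis, and its entry is $1$ if all axes take the same value and $0$ otherwise. It has exactly two nonzero entries.

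**Lemma 2.** *With coordinate lists, every contraction order for $\mathrm{GRID}_n$, $n\ge2$, takes exactly $4n^2-4n-1$ flops.*

*Proof.* The inputs are copy tensors. The product of two copy tensors with a common axis is a copy tensor and costs two flops. Summing a copy tensor over one of several axes gives a copy tensor and costs nothing, because it only deletes a coordinate from the two entries. Summing it over its only axis gives the scalar $1+1$ and costs one flop, which happens only in the last step. Each product lowers the number of tensors by one, from $2n(n-1)$ to $1$. The total is $2\,(2n(n-1)-1)+1=4n^2-4n-1$. $\square$

With lists, the number of axes of a tensor has no effect on the flop count. With arrays, every axis doubles the cost of a product, so it suffices to find one product with $n$ axes.

**Lemma 3.** *With multidimensional arrays, every contraction order for $\mathrm{GRID}_n$, $n\ge2$, takes at least $2^n$ flops.*

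*Proof.* For $n=2$, the first step multiplies two matrices into a tensor with eight entries. For $n\ge3$, no input owns all edges of a line, whereas the final scalar does. Consider the first step whose result owns all edges of some line $L$. No operand of this step owns a whole line, so there are at least two operands.

Each of the $n$ lines perpendicular to $L$ meets $L$ in a vertex, and some operand owns an edge of $L$ at this vertex. By Lemma 1, the perpendicular line contains an axis of that operand. These $n$ lines are disjoint, so the full combination has at least $n$ axes. Computing it takes at least $2^n$ multiplications. $\square$

Together, Lemmas 2 and 3 give the separation of Staudt et al.

**Proposition 1.** *For $n\ge2$ and any contraction orders, contracting the tensor hypernetwork of $\mathrm{GRID}_n$ takes $4n^2-4n-1$ flops with coordinate lists and at least $2^n$ flops with multidimensional arrays. The ratio of the two costs grows exponentially in $n$.*

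## 4 Two extensions

The proof of Proposition 1 is complete. In this section, we record two further consequences of the same argument.

### 4.1 Pairwise contractions

Einsum libraries typically contract two tensors at a time. More generally, allow a step to multiply any remaining tensors and to sum over any axes that occur in no other remaining tensor, until a single scalar is left. The description of the axes in Section 3.1 and property $(*)$ still hold. Hence Lemmas 1 and 3 hold with the same proofs, where for $n=2$ we take the first step with at least two operands. The proof of Lemma 2 also carries over, provided that the operands of each step have a common axis. In particular, Proposition 1 holds for all pairwise contraction sequences without outer products.

### 4.2 The largest intermediate tensor

We return to the contraction orders of Section 2.2. The treewidth route also shows that some tensor still has $n$ axes *after* the summation. The step selected in Lemma 3 has this property too.

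**Proposition 2.** *For $n\ge2$, every axis-by-axis contraction order for $\mathrm{GRID}_n$ produces a result with at least $n$ axes. In the row-by-row order, no result has more than $n$ axes.*

*Proof.* For $n=2$, the first result has two axes. For $n\ge3$, let $U$ be the result of the step selected in Lemma 3, and suppose that $U$ has fewer than $n$ axes. Then some row and some column contain no axis of $U$. One of the two crosses $L$, so by Lemma 1, $U$ owns all its edges. It crosses the other one, so $U$ owns all edges of both. Their vertices are not axes of $U$ and thus have been summed. By $(*)$, $U$ owns every edge at these vertices, and hence an edge of every line.

Consequently, for every line, some operand owns one of its edges, but not all of them. The line then has two consecutive edges of which this operand owns exactly one. By $(*)$, their common vertex is an axis of the operand, and it is not an end of the line. The columns therefore supply $n$ axes of the full combination outside the first row, and the first row supplies one more. Only one axis is summed, so $U$ has at least $n$ axes, a contradiction.

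For the second claim, note that every edge owned by a result has a summed endpoint. Thus, every axis of a result is an unsummed neighbor of a summed vertex. In the row-by-row order, such a vertex is the topmost unsummed vertex of its column, so there are at most $n$ of them. $\square$

## 5 Limitations

First, as in [9], the lower bound concerns contractions of the given hypernetwork in which every array entry is computed. It does not cover algorithms that skip zeros or first rewrite the network. Second, flop counts ignore the work of matching and copying coordinates. Finally, the exact count for coordinate lists is not claimed for contraction sequences with outer products.

## 6 Conclusions

Both halves of the separation on grid formulas follow from keeping track of which edges each tensor owns. Because the grid is connected, the tensors remain copy tensors until the last step, which keeps coordinate lists cheap. Because every line is crossed by $n$ disjoint lines, completing the first line involves at least $n$ axes, which makes arrays expensive.
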